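\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Rs}{R^{\mathrm{seq}}}
\newcommand{\Rf}{R^{\mathrm{fix}}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{The number of weighted sums needed for estimating the tail index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how many weighted sums of a heavy-tailed sample are needed to estimate its tail index $\alpha$. The $n$ observations are i.i.d.\ and real-valued, and the tail of their absolute value lies in a Hall class with $\alpha\in[a_0,a]$, a known second order exponent $\beta$ and a sufficiently large radius. The weights are arbitrary and may be chosen sequentially. Let $k_n=n^{2\beta/(2\beta+1)}$, and let $\tau_n$ be $1$, $\ln n$ or $(n/k_n)^{1-2/a}$ according as $a<2$, $a=2$ or $a>2$. We prove that order $k_n\tau_n$ sums are necessary and sufficient for the optimal rate of the complete sample. If the weights are fixed in advance, the order is $k_n\tau_n\ln(e\tau_n)$. For $a\ne2$ we also find the minimax error, up to constant factors, for every sufficiently large number of sums. Two truncated estimators attain the bounds. The main tool for the converse is an inequality for the Fisher information in sequentially chosen linear measurements.
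\end{abstract}
\textbf{KEYWORDS}: Heavy-tailed distributions, tail index, truncated moments, linear measurements, sequential design, minimax rate.

\section*{1. Introduction}
\noindent
Heavy-tailed quantities, such as the sizes of network flows, the balances of accounts and the frequencies of words, are often accumulated from many separate increments. A weighted sum of such quantities can be updated and merged without storing any of them, whereas an order statistic cannot. It is therefore useful to know how much of the tail can be learned from a small number of sums.

When the complete sample is available, the estimation of the tail index $\alpha$ is well understood. Under a second order condition with exponent $\beta$, the estimator of Hill \cite{Hill} based on the largest $k_n=n^{2\beta/(2\beta+1)}$ observations has error of order $k_n^{-1/2}$, and Hall and Welsh \cite{HW} proved that this rate is optimal. Drees \cite{Drees} studied the constants. Carpentier and Kim \cite{CK} and Boucheron and Thomas \cite{BT} treated unknown $\beta$.

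Several authors have tried to replace order statistics by sums. Meerschaert and Scheffler \cite{MS} used the growth of the sample variance, and Crovella and Taqqu \cite{CT} the scaling of block sums. Tang and Han \cite{TH} used truncated sample moments, and obtained rates of convergence for the exact Pareto law. All three methods are designed for $\alpha\le2$. Moreover, squaring or truncating still requires access to each observation. These works suggest three questions: (\textbf{1}) Can sums alone, with every nonlinear operation applied after summation, do as well as the same number of extreme order statistics? (\textbf{2}) Is the boundary $\alpha=2$ a defect of particular methods, or does it affect every method based on sums? (\textbf{3}) Does it help to choose each sum after seeing the previous ones?

We answer these questions for real-valued observations in the Hall class (\ref{hall}) below, with $\alpha\in[a_0,a]$, known $\beta$ and sufficiently large radius. Order $k_n$ sums give the rate $k_n^{-1/2}$ if and only if $a<2$. In general one order statistic is worth $\tau_n$ sequentially chosen sums, or $\tau_n\ln(e\tau_n)$ sums chosen in advance. Up to constants, $\tau_n$ is the ratio of the truncated second moment at $b$ to $b^2\PP(|X|>b)$, for a Pareto law of index $a$ and the threshold $b$ of Hill's estimator. The lower bounds allow arbitrary real weights, exact arithmetic and any number of rounds of adaptation.

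The closest lower bounds that we know concern linear sketches of the $p$-norm of a worst-case vector. For constant accuracy, a bounded number of measurements suffices when $p\le2$ \cite{Indyk,KNW}, while Andoni, Nguyen, Polyanskiy and Wu \cite{ANPW} proved that order $n^{1-2/p}\ln n$ are needed when $p>2$; see also Ganguly and Woodruff \cite{GW}. These results concern matrices fixed in advance, and their proofs compare a Gaussian vector with a perturbation of it. We have to compare two heavy-tailed samples, each with polynomially many large entries. Our bound for fixed weights adapts the $\chi^2$ calculation of \cite{ANPW} to that situation. Sequential measurements have been studied in sparse recovery, with upper bounds in \cite{IPW} and lower bounds in \cite{PW} and, for noise added after measurement, in \cite{ACD}. Our sequential bound uses a different argument, based on Fisher information and leverages.

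Section 2 presents two estimators and their errors. Section 3 compares them with all other estimators based on sums and contains the main results. Section 4 concludes. The proofs of the four theorems are in the Appendix.

\section*{2. Two truncated estimators}
\noindent
Fix $0<a_0<a$, $\beta>0$ and $B\ge1$. Let $\mathcal H$ be the class of laws $F$ on the real line for which there are $\alpha\in[a_0,a]$ and $C_F\in[1/B,B]$ such that
\begin{equation}\label{hall}
\big|\PP(|X|>x)-C_Fx^{-\alpha}\big|\le Bx^{-\alpha(1+\beta)},\qquad x>0 .
\end{equation}
For $x\le1$ the condition holds automatically. It implies $\PP(|X|>x)\le2Bx^{-\alpha}$ for all $x>0$. The letters $c,C$ denote positive constants that depend only on $a_0,a,\beta,B$, as do the constants implicit in $\asymp$. All $O_P$ terms are uniform over $\mathcal H$.

Let $X_1,\dots,X_n$ be i.i.d.\ with law $F\in\mathcal H$, and let $\omega$ be an independent source of randomness. We observe only $\omega$ and the $m\le n$ sums
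\[
Y_j=\sum_{i=1}^n w_{ji}X_i,\qquad j=1,\dots,m .
\]
The design is \emph{fixed} if the weight vectors $w_j\in\mathbb R^n$ depend only on $\omega$. It is \emph{sequential} if $w_j$ is any measurable function of $(\omega,Y_1,\dots,Y_{j-1})$. Looking at a single observation counts as one sum. Throughout, $k_n=n^{2\beta/(2\beta+1)}$, and $Z,Z',Z_i,Z_i'$ are independent standard normal variables. An estimator is set equal to $a$ whenever its formula is undefined.

The first estimator recovers a smoothly truncated moment from a fixed design. Fix an odd integer $D_0>a(1+\beta)$. For odd $D\ge D_0$ put
\begin{equation}\label{kernel}
G(y)=\frac{\int_0^y\sin^Du\,du}{\int_0^\pi\sin^Du\,du}=\sum_{j=0}^Dg_j\cos jy,\qquad M(b)=\E\,G(ZX/b).
\end{equation}
The function $G$ takes values in $[0,1]$ and vanishes to order $D+1$ at zero. With $\phi(u)=\E e^{-u^2X^2/2}$ we have $M(b)=\sum_jg_j\phi(j/b)$.

Take $L$ disjoint blocks of $s$ observations. On block $l$ form the sum $Y_l=\sum_iZ_iX_i$. Since $\E\cos(uY_l)=\phi(u)^s$, we estimate $M(b)$ by
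\[
\hat M(b)=\sum_{j=0}^Dg_j\,\big(\hat\Phi(j/b)_+\big)^{1/s},\qquad \hat\Phi(u)=\frac1L\sum_{l=1}^L\cos(uY_l).
\]

For $a<2$ and $m\le k_n$, let $D=D_0$ and $L=\lfloor m/2\rfloor-1$. Use two disjoint families of $L+1$ blocks, of lengths $s_1=\lfloor m^{1/(2\beta)}\rfloor$ and $s_2=\lfloor n/m\rfloor\ge s_1$. One sum from each family, $Y^{(1)}$ and $Y^{(2)}$, is set aside to choose the truncation levels. The others give $\hat M_1$ and $\hat M_2$. Define
\begin{equation}\label{est1}
b_1=|Y^{(1)}|,\qquad b_2=\max\{|Y^{(2)}|,2b_1\},\qquad
\hat\alpha=\frac{\ln\big(\hat M_1(b_1)/\hat M_2(b_2)\big)}{\ln(b_2/b_1)} .
\end{equation}

For $a\ge2$, let $k$ be a large integer. Look at $k$ single observations, which are not used again, and put
\begin{equation}\label{level}
q=k^{1/(2\beta)},\qquad
\tau=\begin{cases}\ln q,&a=2,\\ q^{1-2/a},&a>2,\end{cases}
\qquad b=\Big(\max_{i\le k}|X_i|\Big)^{1/(2\beta)} .
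\end{equation}
Let $\eta\in(0,1)$ be a small constant, and let $D$ be the least odd integer not below $14\ln\tau$. Take $s=\lfloor\eta q/(\tau D)\rfloor$ and $L=\lceil kq/s\rceil$, and define
\begin{equation}\label{est2}
\hat\alpha=\log_2\big(\hat M(b)/\hat M(2b)\big).
\end{equation}
In both (\ref{est1}) and (\ref{est2}) the weights do not depend on the data.

The second estimator, for $a\ge2$, is sequential. Keep (\ref{level}), let $s=2^J$ be the largest power of two not exceeding $\eta q/\tau$, and take $L=\lceil kq/s\rceil$ blocks of length $s$. A \emph{reading} of an index set $I$ is $|\sum_{i\in I}Z_iX_i|/b$, with new normal weights each time. A \emph{probe} of a block has two stages.
\begin{enumerate}
\item Take up to $J$ readings of the whole block. Abandon the probe as soon as the readings at most $1/8$ outnumber the readings above $1/8$.
\item If the probe was not abandoned, halve the block $J$ times. At each step read both halves of the current set, replace each reading by its minimum with $1$, and keep the half with the larger value. A fair coin breaks ties. Finally look at the one remaining observation and return its index.
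\end{enumerate}
Probe every block once. If the probe of block $l$ returns an index $i_l$ with $|X_{i_l}|>b$, probe this block repeatedly until $i_l$ is returned again, and let $N_l$ be the number of these further probes. Summing over such blocks, define
\begin{equation}\label{est3}
\hat Q(y)=\sum_lN_l\,I(|X_{i_l}|>yb),\qquad \hat\alpha'=\log_2\big(\hat Q(1)/\hat Q(2)\big).
\end{equation}

The following theorem gives the errors and the costs of the two estimators.

\begin{theorem}\label{th1}
There are constants $\eta$ and $C$ such that the following hold for every $F\in\mathcal H$.

(i) Let $a<2$ and $C\le m\le k_n$. The estimator (\ref{est1}) uses at most $m$ sums of $n$ observations, and with probability at least $3/4$,
\[
|\hat\alpha-\alpha|\le\frac{C}{\sqrt m\,\ln(e+k_n/m)} .
\]

(ii) Let $a\ge2$ and $k\ge C$. The estimator (\ref{est2}) uses at most $Ck\tau\ln\tau$ sums of at most $3kq$ observations, and $|\hat\alpha-\alpha|\le Ck^{-1/2}$ with probability at least $3/4$.

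(iii) Let $a\ge2$ and $k\ge C$. The estimator (\ref{est3}) involves at most $3kq$ observations. With probability at least $3/4$ it finishes within $Ck\tau$ sums and satisfies $|\hat\alpha'-\alpha|\le Ck^{-1/2}$.
\end{theorem}

\begin{remark}
Several ingredients are borrowed. Empirical characteristic functions were used for stable laws by Press \cite{Press} and for sketches in \cite{KNW}. The comparison of block lengths is the idea of \cite{CT}, and the ratio of two exceedance counts is the estimator of \cite{CK}. The second stage of a probe is a form of compressive binary search \cite{DA}. The weight $N_l$ is the geometric resampling estimate of an inverse probability \cite{NB}.
\end{remark}

\section*{3. Comparison with all other estimators}
\noindent
Let $\Rs(n,m)$ be the infimum of the numbers $r$ for which some sequential design with $m$ sums and some estimator $\tilde\alpha$ satisfy
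\[
\sup_{F\in\mathcal H}\PP(|\tilde\alpha-\alpha|>r)\le\tfrac14 .
\]
Define $\Rf(n,m)$ in the same way for fixed designs. Both are nonincreasing in $m$, and $\Rs\le\Rf$. For $m=n$ both equal the minimax error of the complete sample.

\subsection*{\emph{3.1. The information in a sequence of sums}}
\noindent
A weight vector in the span of the earlier ones gives no new information, and can be replaced by a coordinate vector outside that span. Hence we may assume that $w_1,\dots,w_m$ are linearly independent for every history.

Suppose for the moment that $X_i=\sqrt{v_i}Z_i$, where $v\in(0,\infty)^n$. Let $P$ be the orthogonal projection onto the span of the vectors $\operatorname{diag}(v)^{1/2}w_j$, $j\le m$. Define the \emph{leverage} $\ell_i=P_{ii}$ and its mean $f_i(v)=\E_v\ell_i$. Then $0\le f_i\le1$ and $\sum_if_i=m$.

\begin{theorem}\label{th2}
The following hold for every sequential design.

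(i) Along any continuously differentiable curve $\theta\mapsto v(\theta)$, the Fisher information of $(\omega,Y_1,\dots,Y_m)$ is at most $\sum_i(\dot v_i/v_i)^2f_i(v)$.

(ii) If $v'$ is obtained from $v$ by multiplying $v_i$ by $\rho\ge1$, then $f_i(v')\le\frac32\rho f_i(v)$.

(iii) Let the variances be i.i.d.\ copies $V_i$ of a positive variable $V$, and put $\bar f(u)=\sum_i\E(\ell_i\mid V_i=u)$. Then $\E\bar f(V)=m$, and
\begin{equation}\label{lev}
\bar f(u)\le\min\Big\{n,\ \frac{3mu}{2\,\E[V;V\le u]}\Big\}.
\end{equation}
\end{theorem}

By (i), a design learns about the large variances only to the extent that it puts leverage on them. By (iii), a truncated moment limits its ability to do so, however it searches.

\subsection*{\emph{3.2. The estimating error}}
\noindent
In the next two theorems $B_0=B_0(a,\beta)$ is a constant which ensures that $\mathcal H$ contains certain normal scale mixtures.

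\begin{theorem}\label{th3}
Let $B\ge B_0$ and $a\ne2$. There is a constant $m_0$ such that the following hold uniformly in $m_0\le m\le n$. If $a<2$, then
\[
\Rs(n,m)\asymp\Rf(n,m)\asymp\frac1{\sqrt{k_n}}+\frac1{\sqrt m\,\ln(e+k_n/m)} .
\]
If $a>2$ and $\gamma=\beta/(2\beta+1-2/a)$, then
\[
\Rs(n,m)\asymp\frac1{\sqrt{k_n}}+\Big(\frac1m\Big)^{\gamma},\qquad
\Rf(n,m)\asymp\frac1{\sqrt{k_n}}+\Big(\frac{\ln m}m\Big)^{\gamma}.
\]
\end{theorem}

\begin{remark}
Keeping $m$ single observations gives only the rate $m^{-\beta/(2\beta+1)}$. For $a<2$ and $m=o(k_n)$, sums do even better than $m^{-1/2}$. A logarithmic gain also appears in \cite{TH}, where it comes from knowing the scale of the Pareto law. Here the scale is unknown, and no design can improve the order of the gain.
\end{remark}

\subsection*{\emph{3.3. The number of sums}}
\noindent
Put $\tau_n=1$ for $a<2$, $\tau_n=\ln n$ for $a=2$, and $\tau_n=(n/k_n)^{1-2/a}$ for $a>2$. The last theorem includes the boundary $a=2$.

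\begin{theorem}\label{th4}
Let $B\ge B_0$, let $1\le m=m(n)\le n$ and let $n\to\infty$. Then
\begin{align*}
\Rs(n,m)=O(k_n^{-1/2})&\iff\liminf\frac{m}{k_n\tau_n}>0,\\
\Rf(n,m)=O(k_n^{-1/2})&\iff\liminf\frac{m}{k_n\tau_n\ln(e\tau_n)}>0 .
\end{align*}
\end{theorem}

\begin{table}[ht]
\centering
\caption{The order of the number of sums needed for the rate of the complete sample.}
\medskip
\begin{tabular}{lccc}\hline
Design&$a<2$&$a=2$&$a>2$\\\hline
Sequential&$k_n$&$k_n\ln n$&$k_n(n/k_n)^{1-2/a}$\\
Fixed&$k_n$&$k_n\ln n\,\ln\ln n$&$k_n(n/k_n)^{1-2/a}\ln n$\\\hline
\end{tabular}
\end{table}

\begin{remark}
Let $X$ be Pareto with index $a$, and let $b_n=(n/k_n)^{1/a}$ be the level that $k_n$ observations exceed on average. In all three cases
\[
\tau_n\asymp\frac{\E[X^2;|X|\le b_n]}{b_n^2\,\PP(|X|>b_n)} .
\]
The numerator is the truncated second moment used in \cite{TH}. Divergence of this ratio is the classical criterion for attraction to the normal law \cite{Feller}. Since $[a_0,a]$ may be arbitrarily short, the theorems describe the local difficulty at each value of the tail index.
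\end{remark}

\section*{4. Conclusion}
\noindent
Over the class $\mathcal H$ with $B\ge B_0$, weighted sums can replace extreme order statistics one for one, up to constants, exactly when $a<2$. For $a\ge2$ the cost is governed by the truncated second moment, and sequential designs are better than fixed ones by an unbounded factor.

The results have three limitations. The designs use $\beta$ and $a$. At $a=2$ we have found the critical number of sums, but not the exact order of the error below it. Finally, the upper bounds apply to all of $\mathcal H$, including its nonnegative laws, but the lower bounds use symmetric laws, and we do not claim them for the nonnegative subclass.

\section*{Appendix: Proofs of the theorems}

\noindent\textbf{Proof of Theorem 1.}

\emph{Step 1. The truncated moment.} The denominator in (\ref{kernel}) is of order $D^{-1/2}$, and
\[
\sin^Du=2^{1-D}\sum_{j\text{ odd},\ 1\le j\le D}\pm\binom{D}{(D+j)/2}\sin ju .
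\]
Passing from $j$ to $j+2$ multiplies the binomial coefficient by $(D-j)/(D+j+2)\le e^{-(j+1)/D}$. Also $\sin1<e^{-1/6}$. Hence, uniformly in $D\ge D_0$,
\begin{equation}\label{G}
|g_j|\le Cj^{-1}e^{-j^2/(4D)}\quad(j\ge1),\qquad G(y)\le Ce^{-D/7}|y|^{D_0}\quad(|y|\le1).
\end{equation}
Put $g(x)=\E G(xZ)$. Integration by parts gives $xg'(x)=\E[(Z^2-1)G(xZ)]$, so $|g'(x)|\le Cx^{-1}\min(1,x^{D_0})$ for $x>0$. Since $G\ge1/2$ on $[\pi/2,\pi]$,
\[
\int_0^\infty x^{-\alpha}g'(x)\,dx=\alpha\int_0^\infty x^{-\alpha-1}g(x)\,dx\asymp1 .
\]
Inserting (\ref{hall}) in $M(b)=\int_0^\infty\PP(|X|>bx)g'(x)\,dx$, we get
\begin{equation}\label{bias}
M(b)=\Gamma b^{-\alpha}\big(1+O(b^{-\alpha\beta})\big),\qquad \Gamma=\Gamma(F,D)\asymp1,
\end{equation}
uniformly in $D$. For a nonrandom level $b$, write $\phi_j=\phi(j/b)$, $\psi=\E\min(1,X^2/b^2)$ and $\delta_j=\hat\Phi(j/b)\phi_j^{-s}-1$. Then
\begin{equation}\label{delta}
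1-\phi_j\le j^2\psi,\qquad \delta_0=0,\qquad \E\delta_j^2\le\phi_j^{-2s}/L .
\end{equation}
On the event $\max_j|\delta_j|\le1/2$, Taylor's formula gives
\begin{equation}\label{lin}
\hat M(b)-M(b)=\frac1s\sum_jg_j\phi_j\delta_j+O\Big(\frac1s\sum_j|g_j|\delta_j^2\Big).
\end{equation}

\emph{Step 2. Part (i).} Since $a<2$, we have $\psi\le Cb^{-\alpha}$. A block sum has the law of $Z(\sum_{i\le s}X_i^2)^{1/2}$. For fixed $K$ and large $s$,
\[
\PP\Big(\sum_{i\le s}X_i^2>b^2\Big)\le s\psi\le Csb^{-\alpha},\qquad
\PP\Big(\max_{i\le s}|X_i|^\alpha\le s/K\Big)\le e^{-K/(2B)} .
\]
Thus, with probability at least $0.95$, both $b_1^\alpha\asymp s_1$ and $b_2^\alpha\asymp s_2$. Condition on such levels, which are independent of the other sums.

In each family, (\ref{delta}) gives $\phi_j^s\ge c$ and $\delta_j=O_P(m^{-1/2})$. As $M(b_i)\asymp1/s_i$ and $s_i^{-\beta}\le Cm^{-1/2}$, it follows from (\ref{bias}) and (\ref{lin}) that
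\[
\hat M_i(b_i)=\Gamma b_i^{-\alpha}\big(1+O_P(m^{-1/2})\big),\qquad i=1,2 .
\]
Finally $s_2/s_1\asymp(k_n/m)^{1+1/(2\beta)}$, so
\[
\ln(b_2/b_1)\ge\max\{\ln2,\ a^{-1}\ln(s_2/s_1)-C\}\ge c\ln(e+k_n/m).
\]
This proves (i).

\emph{Step 3. The level for $a\ge2$.} By (\ref{hall}), the level in (\ref{level}) satisfies $b^\alpha\asymp q$ with probability at least $0.95$. Condition on such a value, and put $\xi=X/b$. Then $b^{-\alpha\beta}\asymp k^{-1/2}$, and
\begin{equation}\label{tail}
\PP(|\xi|>y)\le\min(1,Cq^{-1}y^{-a}),\qquad 0<y\le1 .
\end{equation}
The same bound holds for $Z\xi$. Integrating (\ref{tail}) gives
\begin{equation}\label{mom}
\psi\le\frac{C\tau}q,\qquad \E\min(1,\xi^4)\le C\max(q^{-1},q^{-3/a})\le\frac{C\tau}{q\ln q}.
\end{equation}
These bounds also hold at the level $2b$, and their constants do not depend on $\eta$.

\emph{Step 4. Part (ii).} The bounds on the numbers of sums and observations are immediate. Put $p=s/q$. For large $k$ we have $e^{-D/7}\le\tau^{-2}\le p$, and $s$ exceeds a fixed positive power of $k$. By (\ref{mom}), $s\psi\le C\eta/D$ and $D^2\psi\to0$. By (\ref{delta}) we can therefore choose $\eta$ so small that
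\begin{equation}\label{eta}
240\,s\,|\ln\phi_j|\le j^2/(8D),\qquad j\le D .
\end{equation}
For complex $z$ and real $y$ define $\Psi(z,y)=\sum_jg_j\phi_j^z\cos jy$. The first sum in (\ref{lin}) is the centred average of the $L$ independent variables $\Psi(1-s,Y_l/b)$. We claim that
\begin{equation}\label{var}
\E\,\Psi(1-s,Y_1/b)^2\le Cp .
\end{equation}
To prove this we bound $\Psi$ at nonnegative integers $z$, where it is an expectation, and then extrapolate.

By (\ref{G}) and (\ref{eta}), for $|z|\le240s$ and all $y$,
\begin{equation}\label{bdd}
|\Psi(z,y)|\le G(y)+\sum_{j\ge1}|g_j|\,|\phi_j^z-1|\le1+C\sum_{j\ge1}\frac jDe^{-j^2/(8D)}\le C .
\end{equation}
For an integer $0\le z\le2s$ we have $\Psi(z,y)=\E G(y+S_z)$, where $S_z=\sum_{i\le z}Z_i\xi_i$. The Fuk--Nagaev inequality \cite[Corollary 1.8]{Nagaev} states that, for independent centred variables $\zeta_i$, $r\ge2$ and $x>0$,
\[
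\PP\Big(\Big|\sum\zeta_i\Big|>x\Big)\le C_rx^{-r}\sum\E|\zeta_i|^r+2\exp\Big(-\frac{c_rx^2}{\sum\E\zeta_i^2}\Big).
\]
Apply it with $r=a+1$ to $\zeta_i=Z_i\xi_iI(|Z_i\xi_i|\le1)$. By (\ref{tail}), both $\E|\zeta_i|^r$ and $\PP(|Z_i\xi_i|>1)$ are at most $C/q$, and $\E\zeta_i^2\le C\tau/q$. For small $\eta$ this gives
\begin{equation}\label{FN}
\PP(|S_z|>1/2)\le Cp+2e^{-cD/\eta}\le Cp .
\end{equation}
Together with (\ref{G}), this shows that $|\Psi(z,y)|\le Cp$ for these $z$ and $|y|\le1/2$.

Fix $|y|\le1/2$, and let $d=\lceil\ln(1/p)/(2\ln(4e))\rceil$, which is at most $s$ for large $k$. Let $\Pi$ be the Taylor polynomial of degree $d$ of $\Psi(\cdot,y)$ at zero. Since $120>(4e)^2$, Cauchy's estimate and (\ref{bdd}) give
\[
|\Psi(z,y)-\Pi(z)|\le C\,120^{-d}\le Cp,\qquad|z|\le2s .
\]
Put $h=\lceil s/d\rceil$. The nodes $0,h,\dots,dh$ are integers in $[0,2s]$, so $|\Pi|\le Cp$ at each of them. Each is within $2dh$ of $1-s$. Lagrange's formula yields
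\[
|\Pi(1-s)|\le Cp\sum_{i=0}^d\frac{(2d)^d}{i!\,(d-i)!}=Cp\,\frac{(4d)^d}{d!}\le Cp\,(4e)^d\le C\sqrt p .
\]
Hence $|\Psi(1-s,y)|\le C\sqrt p$ for $|y|\le1/2$. As $Y_1/b$ has the law of $S_s$, (\ref{var}) follows from (\ref{bdd}) and (\ref{FN}).

Since $L\ge k/p$, the linear term in (\ref{lin}) has standard deviation at most $Cs^{-1}\sqrt{p/L}\le C/(q\sqrt k)$. By (\ref{G}), (\ref{delta}) and (\ref{eta}), the remainder has mean at most $CD/(sL)\le CD/(qk)$. Furthermore $\phi_j^{-2s}\le e^{D/960}\le\tau$ and $L\ge k\tau D$, so $\PP(\max_j|\delta_j|>1/2)\le4/k$. Since $M(b)\asymp1/q$ and $D\le C\ln k$, we obtain
\[
\hat M(b)/M(b)=1+O_P(k^{-1/2}).
\]
The same holds at $2b$, and (\ref{bias}) proves (ii).

\emph{Step 5. Part (iii).} Choose $\eta$ so that $s\psi\le2^{-11}$. Given the data, a reading of $I$ has the law of $|Z|(\sum_{i\in I}\xi_i^2)^{1/2}$. Let $\pi_i$ be the conditional probability, given the data, that a probe of the block of $i$ returns $i$.

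Suppose $|\xi_i|>1$. A reading of the block is at most $1/8$ with probability at most $1/10$. By the gambler's ruin formula, the probe is abandoned with probability at most $1/9$. At the $d$th halving on the path to $i$, let $u_d$ be the Euclidean norm of the $\xi$'s in the half that does not contain $i$. The wrong half is kept with probability at most
\[
\PP\big(u_d|Z'|\ge\min(1,|Z|)\big)\le2u_d ,
\]
and the right half with probability at least $\frac12\PP(|Z|\ge1)$. Therefore
\[
\pi_i^{-1}\le\frac98\prod_{d=1}^J\big(1+C\min(1,u_d)\big).
\]
The variables $\xi_i,u_1,\dots,u_J$ are independent, and $\E\min(1,u_d)\le(2^{-d}s\psi)^{1/2}\le2^{-d/2}$. Consequently
\begin{equation}\label{inv}
\E[\pi_i^{-1};|\xi_i|>1]\le C/q .
\end{equation}

Given the data and $i_l=i$, the variable $N_l$ is geometric, with mean $1/\pi_i$ and second moment at most $2/\pi_i^2$. For $y=1,2$, the contribution of one block to $\hat Q(y)$ therefore has conditional mean $\sum_iI(|\xi_i|>y)$. Its conditional second moment is at most $2\sum_i\pi_i^{-1}I(|\xi_i|>1)$. The blocks are independent, so by (\ref{inv}),
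\[
\E\hat Q(y)=Ls\,\PP(|X|>yb)\asymp k,\qquad \operatorname{Var}\hat Q(y)\le Ck .
\]
With (\ref{hall}), this gives $\hat\alpha'-\alpha=O_P(k^{-1/2})$.

It remains to count the sums. A probe uses at most $3J+1\le C\ln q$ of them. There are $\hat Q(1)$ repeated probes, so their expected cost is at most $Ck\ln q\le Ck\tau$.

Consider the first probe of a block. If $\sum_i\xi_i^2\le2^{-10}$, a reading exceeds $1/8$ with probability at most $1/16$. Without its limit $J$, the first stage would then end after fewer than two readings on average. So the second stage is reached with probability at most $2/J$, and the expected cost is at most $8$. On the other hand, Chebyshev's inequality for $\sum_i\min(1,\xi_i^2)$ and (\ref{mom}) give
\[
\PP\Big(\sum_i\xi_i^2>2^{-10}\Big)\le Cs\,\E\min(1,\xi^4)\le C/\ln q .
\]
Thus the first probes cost at most $CL\le Ck\tau$ in expectation. Markov's inequality completes the proof.\qed

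\bigskip
\noindent\textbf{Proof of Theorem 2.} It suffices to argue for fixed $\omega$. Let $\Delta=\operatorname{diag}(v)$ and $\mathbf Z=(Z_1,\dots,Z_n)$. Let $e_1,\dots,e_m$ be obtained from $\Delta^{1/2}w_1,\dots,\Delta^{1/2}w_m$ by Gram--Schmidt orthonormalization. Let $P_j$ be the projection onto the span of $e_1,\dots,e_j$, and put $\zeta_j=\langle e_j,\mathbf Z\rangle$.

The vector $e_j$ is a function of $Y_1,\dots,Y_{j-1}$. By induction, given $Y_1,\dots,Y_j$, the vector $P_j\mathbf Z$ is known and $(I-P_j)\mathbf Z$ is standard normal on the range of $I-P_j$. Hence $\zeta_j$ is standard normal and independent of the past, and the conditional law of $Y_j$ is the same as if the weights had been fixed in advance. The density of $Y$ is therefore
\begin{equation}\label{dens}
p_v(y)=(2\pi)^{-m/2}(\det\Sigma)^{-1/2}\exp\big(-\tfrac12y^T\Sigma^{-1}y\big),\qquad\Sigma=A\Delta A^T,
\end{equation}
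where $A=A(y)$ is the matrix of weights chosen along the history $y$. As a function of $y$, this matrix does not depend on $v$. Note that $P=\Delta^{1/2}A^T\Sigma^{-1}A\Delta^{1/2}$.

(i) Let $H=\operatorname{diag}(\dot v_i/v_i)$ and $r_j=(I-P_j)HP_j\mathbf Z$, with $r_0=0$. By (\ref{dens}) the score is
\[
\tfrac12\big(\langle P\mathbf Z,HP\mathbf Z\rangle-\tr PH\big)
=\sum_{j=1}^m\Big(\tfrac12\langle e_j,He_j\rangle(\zeta_j^2-1)+\zeta_j\langle e_j,r_{j-1}\rangle\Big).
\]
The summands are martingale differences, so the Fisher information equals
\[
\sum_j\E\Big[\tfrac12\langle e_j,He_j\rangle^2+\langle e_j,r_{j-1}\rangle^2\Big].
\]
Adaptation can make a single term $\langle e_j,r_{j-1}\rangle^2$ large, but we can control their sum. Indeed,
\[
r_j=r_{j-1}-\langle e_j,r_{j-1}\rangle e_j+\zeta_j(I-P_j)He_j ,
\]
and so
\[
\E\|r_j\|^2=\E\|r_{j-1}\|^2-\E\langle e_j,r_{j-1}\rangle^2+\E\|(I-P_j)He_j\|^2 .
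\]
Summing over $j$ gives $\sum_j\E\langle e_j,r_{j-1}\rangle^2\le\sum_j\E\|(I-P_j)He_j\|^2$. The information is thus at most
\[
\sum_j\E\|He_j\|^2=\E\tr(PH^2)=\sum_i(\dot v_i/v_i)^2f_i(v).
\]

(ii) Fix $y$, and let $A_i$ be the $i$th column of $A$, so that $\ell_i=v_iA_i^T\Sigma^{-1}A_i$. Quantities computed with $v'$ carry a prime. We have $\Sigma'=\Sigma+(\rho-1)v_iA_iA_i^T\succeq\Sigma$. It follows that $\ell_i'\le\rho\ell_i$ and $\det\Sigma'=(1+(\rho-1)\ell_i)\det\Sigma$. By (\ref{dens}),
\[
p_{v'}\ge p_v\big(1+(\rho-1)\ell_i\big)^{-1/2}\ge p_v\big(1-\tfrac12(\rho-1)\ell_i\big).
\]
The total variation distance $\int(p_v-p_{v'})_+$ is therefore at most $\frac12(\rho-1)f_i(v)$. Since $0\le\ell_i'\le1$,
\[
f_i(v')=\E_{v'}\ell_i'\le\E_v\ell_i'+\tfrac12(\rho-1)f_i(v)\le\tfrac32\rho f_i(v).
\]

(iii) Clearly $\bar f\le n$ and $\E\bar f(V)=m$. Averaging (ii) over the other variances gives $\bar f(x)\ge\frac23(x/u)\bar f(u)$ for $x\le u$. Hence
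\[
m\ge\E[\bar f(V);V\le u]\ge\frac{2\bar f(u)}{3u}\,\E[V;V\le u].
\]
This proves (\ref{lev}).\qed

\bigskip
\noindent\textbf{Proof of Theorem 3.}

\emph{Step 1. Upper bounds.} For $a<2$, apply Theorem \ref{th1}(i) with $\min(m,\lfloor k_n\rfloor)$ sums. For $a>2$, note that $kq=k^{1+1/(2\beta)}$ and $k\tau=k^{1/(2\gamma)}$. In Theorem \ref{th1}(iii), take $k$ to be a small multiple of $\min(k_n,m^{2\gamma})$, and stop the procedure after $m$ sums. In Theorem \ref{th1}(ii), take $k$ to be a small multiple of $\min(k_n,(m/\ln m)^{2\gamma})$.

\emph{Step 2. A least favourable path.} In Steps 2--4 the value $a=2$ is allowed. As in \cite{HW}, we change the index only beyond a high level, but we make the change in a random variance. For small $\epsilon>0$ put
\[
T=\epsilon^{-2/(a\beta)},\qquad p=T^{-a/2}=\epsilon^{1/\beta}.
\]
Let $\PP(V>v)=v^{-a/2}$ for $v\ge1$. For $0\le\theta\le\epsilon$, let $V(\theta)=V$ if $V\le T$, and $V(\theta)=T(V/T)^{e^\theta}$ otherwise. Let $F_\theta$ be the law of $\sqrt{V(\theta)}Z$.

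Write $\alpha=ae^{-\theta}$ and $c_\theta=T^{-(a-\alpha)/2}$, which lies in $[1/2,1]$ for small $\epsilon$. For $v\ge T$ we have $\PP(V(\theta)>v)=c_\theta v^{-\alpha/2}$. For $1\le v\le T$ the relative error of this formula is
\[
(T/v)^{(a-\alpha)/2}-1\le a\epsilon\ln(T/v)\le\frac{2\epsilon}\beta(T/v)^{a\beta/2}=\frac2\beta v^{-a\beta/2}.
\]
Thus, for all $v>0$,
\[
\big|\PP(V(\theta)>v)-c_\theta v^{-\alpha/2}\big|\le(1+2/\beta)\,v^{-\alpha(1+\beta)/2}.
\]
Put $v=x^2/Z^2$ and average over $Z$. This gives (\ref{hall}) with $C_F=c_\theta\E|Z|^\alpha$ and a constant $B_0(a,\beta)$. Hence $F_\theta\in\mathcal H$ for $B\ge B_0$ and small $\epsilon$.

Let $\mathrm{TV}$ be the total variation distance between the laws of $(\omega,Y)$ under $F_0$ and $F_\epsilon$. If $\mathrm{TV}<1/2$ for every design of a given type, no test between $F_0$ and $F_\epsilon$ has both error probabilities at most $1/4$. The minimax error for that type is then at least $a(1-e^{-\epsilon})/2\ge a\epsilon/4$.

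\emph{Step 3. Sequential designs.} The derivative of $\ln V(\theta)$ is $\Lambda=\ln_+(V(\theta)/T)$. It is zero with probability $1-p$, and otherwise exponential with rate $\alpha/2$. Condition on $\omega$ and $V_1,\dots,V_n$, and integrate the absolute derivative of (\ref{dens}) along the path. The Cauchy--Schwarz inequality and Theorem \ref{th2}(i) give
\begin{equation}\label{TV}
\mathrm{TV}\le\epsilon\sup_\theta\sqrt{\mathcal I(\theta)},\qquad \mathcal I(\theta)=\E\big[\Lambda^2\bar f(V(\theta))\big],
\end{equation}
where $\bar f$ is defined from the law of $V(\theta)$. We bound $\mathcal I$ in three ways. Each time the constant $c$ is taken small enough that $\mathrm{TV}<1/2$.

First, $\bar f\le n$ gives $\epsilon^2\mathcal I\le Cn\epsilon^{2+1/\beta}$. So we may take $\epsilon=ck_n^{-1/2}$, which is the bound of \cite{HW}.

Second, for any $x\ge0$,
\[
\mathcal I\le mx^2+n\E[\Lambda^2;\Lambda>x]\le mx^2+Cnp(1+x^2)e^{-\alpha x/2}.
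\]
With $x=(2/\alpha)\ln(e+np/m)$ we get $\mathcal I\le Cm\ln^2(e+np/m)$. If $\epsilon\le m^{-1/2}$, then $np/m\le(k_n/m)^{1+1/(2\beta)}$. So we may take $\epsilon=c/(\sqrt m\ln(e+k_n/m))$. This finishes the case $a<2$.

Third, let $a>2$. By (\ref{lev}), $\bar f(u)\le3mu$ for $u\ge T$. For small $\epsilon$ the index $\alpha$ is bounded away from $2$, and
\[
\epsilon^2\mathcal I\le3\epsilon^2mT\,\E[\Lambda^2e^\Lambda]\le C\epsilon^2mpT=Cm\epsilon^{1/\gamma}.
\]
So we may take $\epsilon=cm^{-\gamma}$. This finishes the lower bound for $\Rs$.

\emph{Step 4. A sharper bound for fixed designs.} We now condition only on the small variances. Let $U_i$ have the law of $V$ given $V\le T$, let $\chi_i$ be Bernoulli with mean $1-p\ge1/2$, and let $\Lambda_i$ be exponential with rate $\alpha/2$. Take all of these independent, and put
\[
W_i=(1-\chi_i)\sqrt{Te^{\Lambda_i}-U_i}\;Z_i',\qquad X_i=\sqrt{U_i}Z_i+W_i .
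\]
Then $X_i$ has law $F_\theta$. The dependence on $\theta$ enters only through $(1-\chi_i)\Lambda_i$, whose score is $\sigma_i=(1-\chi_i)(\alpha\Lambda_i/2-1)$.

In this step all expectations are conditional on $\omega$ and $U_1,\dots,U_n$, whose law does not depend on $\theta$. We have $\E\sigma_i=0$ and $\E\sigma_i^2=p$. For fixed $0<r<a$ and small $\epsilon$,
\begin{equation}\label{W}
\E\big[(1+\sigma_i^2)|W_i|^r\big]\le C_r\,pT^{r/2}.
\end{equation}
We may assume that the weight matrix $A$ has orthonormal rows, and we discard its zero columns. Let $\Sigma=\sum_iU_iA_iA_i^T$ and $c_i=\Sigma^{-1/2}A_i$. Observing $Y$ is equivalent to observing
\[
\tilde Y=\Xi+\sum_iW_ic_i,\qquad \Xi\sim N(0,I_m).
\]
Let $\kappa>0$, and choose levels $t_i\ge0$ with $t_i^2\|c_i\|^2\le\kappa$. Put $\mu_i=\E[|\sigma_i|W_i^2;|W_i|\le t_i]$. We claim that, for every measurable $f$ with values in $[0,1]$,
\begin{equation}\label{fix}
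\Big(\frac d{d\theta}\E f(\tilde Y)\Big)^2\le6\sum_i\E[\sigma_i^2;|W_i|>t_i]+4e^\kappa\sum_{i,j}\langle c_i,c_j\rangle^2\mu_i\mu_j .
\end{equation}

To see this, let $\tilde Y_{-i}=\tilde Y-W_ic_i$ and $d_i(x)=\E[f(\tilde Y_{-i}+xc_i)-f(\tilde Y_{-i})]$. The derivative equals $\sum_i\E[\sigma_if(\tilde Y)]=\sum_i\E[\sigma_id_i(W_i)]$. We split each term at $|W_i|=t_i$, and use that $\tilde Y=\tilde Y_{-i}$ when $\chi_i=1$.

The parts with $|W_i|>t_i$ add up to $\E[f(\tilde Y)S']$, where
\[
S'=\sum_i\Big(\sigma_iI(|W_i|>t_i)-\frac{\chi_i}{1-p}\E[\sigma_i;|W_i|>t_i]\Big).
\]
The summands are independent and centred, so $\E S'^2\le3\sum_i\E[\sigma_i^2;|W_i|>t_i]$.

For the other parts, we express the shift by $xc_i$ as a change of measure for $\Xi$. They add up to $\E[f(\tilde Y)S'']$, where
\[
S''=\sum_i\frac{\chi_i}{1-p}\int\big(e^{x\langle c_i,\Xi\rangle-x^2\|c_i\|^2/2}-1\big)\nu_i(dx)
\]
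and $\nu_i(dx)=\E[\sigma_i;W_i\in dx,|W_i|\le t_i]$. The signed measures $\nu_i$ are symmetric. Integrating over $\Xi$, we therefore find
\[
\E S''^2=\sum_{i,j}\frac{\E\chi_i\chi_j}{(1-p)^2}\iint\big(\cosh(xy\langle c_i,c_j\rangle)-1\big)\nu_i(dx)\nu_j(dy).
\]
Here $|xy\langle c_i,c_j\rangle|\le\kappa$, and $\cosh z-1\le z^2e^{|z|}/2$. Hence $\E S''^2\le2e^\kappa\sum_{i,j}\langle c_i,c_j\rangle^2\mu_i\mu_j$, and (\ref{fix}) follows from the Cauchy--Schwarz inequality.

Let $\mathcal J(\theta)$ be the average of the right side of (\ref{fix}) over $\omega$ and the $U_i$. Then
\begin{equation}\label{TV2}
\mathrm{TV}\le\epsilon\sup_\theta\sqrt{\mathcal J(\theta)}.
\end{equation}

\emph{Step 5. Fixed designs with $a>2$.} Since $U_i\ge1$, we have $\sum_ic_ic_i^T\preceq I_m$. Thus $\sum_i\|c_i\|^2\le m$ and $\sum_{i,j}\langle c_i,c_j\rangle^2\le m$. Take $t_i=\sqrt\kappa/\|c_i\|$, with $\kappa=\frac12\ln(1/(pT))\asymp\ln(1/\epsilon)$. Markov's inequality and (\ref{W}) with $r=2$ give
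\[
\epsilon^2\mathcal J\le C\epsilon^2m\Big(\frac{pT}\kappa+e^\kappa(pT)^2\Big)\le\frac{Cm\epsilon^{1/\gamma}}{\ln(1/\epsilon)} .
\]
By (\ref{TV2}) we may take $\epsilon=c(\ln m/m)^\gamma$. This completes the proof.\qed

\bigskip
\noindent\textbf{Proof of Theorem 4.} For $a\ne2$ the result follows from Theorem \ref{th3} and monotonicity in $m$. Let $a=2$. Sufficiency follows from Theorem \ref{th1}(ii) and (iii), with $k$ a small multiple of $k_n$.

For necessity, fix any $K>0$, and use the path of the preceding proof with $\epsilon=Kk_n^{-1/2}$. Then $p=1/T$, $np=K^{1/\beta}k_n$, and $T$ is a constant multiple of a positive power of $n$. By (\ref{TV}) and (\ref{TV2}), it suffices to show that $\mathcal I=o(k_n)$, respectively $\mathcal J=o(k_n)$, uniformly in $\theta$ and the design, along a subsequence on which the ratio in the theorem tends to zero. The minimax error is then eventually at least $Kk_n^{-1/2}/2$ along this subsequence, and $K$ is arbitrary.

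\emph{Sequential designs.} Let $m=o(k_n\ln n)$. As $\E[V;V\le T]=\ln T$, the geometric mean of the two bounds in (\ref{lev}) gives $\bar f(u)\le C(nmu/\ln T)^{1/2}$ for $u\ge T$. Therefore
\[
\mathcal I\le C\Big(\frac{nmT}{\ln T}\Big)^{1/2}\E[\Lambda^2e^{\Lambda/2}]\le C\Big(\frac{np\,m}{\ln T}\Big)^{1/2}=o(k_n).
\]

\emph{Fixed designs.} Let $m=o(k_n\ln n\ln\ln n)$. Put $\mathcal S=\{i:\|A_i\|^2\le T^{-1/2}\}$. Since $\sum_i\|A_i\|^2=m$, at most $m\sqrt T$ indices lie outside $\mathcal S$. Let $\bar U_i=\min(U_i,T^{1/4})$, so that $u:=\E\bar U_i\asymp\ln n$. The matrix $\mathcal E=\sum_{i\in\mathcal S}(\bar U_i-u)A_iA_i^T$ satisfies, in the Frobenius norm,
\[
\E\|\mathcal E\|_F^2\le T^{1/2}\sum_{i\in\mathcal S}\|A_i\|^4\le m .
\]
We have $0\preceq\sum_{i\in\mathcal S}\bar U_iA_iA_i^T\preceq\Sigma$ and $\Sigma\succeq I_m$. It follows that
\[
u\Big\|\sum_{i\in\mathcal S}c_ic_i^T\Big\|_F\le\sqrt m+\|\mathcal E\|_F .
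\]
The trace of an $m\times m$ matrix is at most $\sqrt m$ times its Frobenius norm. Hence
\begin{equation}\label{white}
\E\sum_{i,j\in\mathcal S}\langle c_i,c_j\rangle^2\le\frac{4m}{u^2},\qquad \E\sum_{i\in\mathcal S}\|c_i\|^2\le\frac{2m}u .
\end{equation}

In (\ref{fix}) take $\kappa=\frac14\ln u$. Let $t_i=0$ for $i\notin\mathcal S$, and $t_i=\min\{\sqrt\kappa/\|c_i\|,\ u^{1/8}\sqrt T\}$ for $i\in\mathcal S$. For $i\notin\mathcal S$ we have $\mu_i=0$ and $\E\sigma_i^2=p$. For $i\in\mathcal S$, the conditional bound (\ref{W}) with $r=1$ gives
\[
\mu_i\le Cp\sqrt T\,t_i\le Cu^{1/8},\qquad
\E[\sigma_i^2;|W_i|>t_i]\le\frac{Cp\sqrt T}{t_i}\le Cpu^{-1/8}+C\sqrt{p/\kappa}\,\|c_i\| .
\]
Summing these bounds, and using (\ref{white}) and the Cauchy--Schwarz inequality, we obtain
\[
\mathcal J\le C\Big(\frac m{\sqrt T}+\frac{np}{u^{1/8}}+\Big(\frac{np\,m}{u\kappa}\Big)^{1/2}+\frac m{u^{3/2}}\Big).
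\]
Since $np=K^{1/\beta}k_n$, $u\asymp\ln n$ and $\kappa\asymp\ln\ln n$, each of the four terms is $o(k_n)$. This completes the proof.\qed

\end{document}
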